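\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\CONGEST}{\mathsf{CONGEST}}
\newcommand{\MWC}{\mathsf{MWC}}
\newcommand{\apxMWC}{\mathsf{Apx}\text{-}\mathsf{MWC}}
\newcommand{\OPT}{\mathsf{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}

\title{A Simple Algorithm for Distributed Minimum Weight \\ Cycle Approximation in Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{Minimum Weight Cycle} problem in the $\CONGEST$ model, on undirected graphs with polynomially bounded positive integer weights. Chang, Chen, Dey, Jiang, Mishra, Nguyen, and Yang (2026) proved that, for every real $k\geq1$, a $(k+1)$-approximation can be found with high probability in $\tilde{O}(n^{\frac{k+1}{2k+1}}+n^{1/k}+D)$ rounds, where $n$ is the number of nodes and $D$ is the hop diameter. We give a short, elementary proof of this theorem. In place of low-diameter decompositions and a general approximate shortest-path algorithm, it uses one run of Bellman--Ford, pipelined breadth-first search, and the fact that a graph with many edges has a cycle with few edges.

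The proof also improves the ratio. In $\tilde{O}(n^{\frac{t+1}{2t+1}}+D)$ rounds, it gives a $t$-approximation for every integer $t\geq3$, and a $(2+\epsilon)$-approximation for $t=2$ and every constant $\epsilon>0$. At every constant ratio greater than $2$, this matches, up to polylogarithmic factors, the known lower bound that assumes the Erd\H{o}s girth conjecture.
\end{abstract}

\section{Introduction}

This paper concerns the \emph{Minimum Weight Cycle} ($\MWC$) problem in the $\CONGEST$ model~\cite{Pel00}. The input is a connected $n$-node graph $G=(V,E)$, which is also the communication network. A node starts with a unique $O(\log n)$-bit identifier and the weights of its own edges. In each synchronous round, it can send $O(\log n)$ bits over each of these edges. We denote the hop diameter of $G$ by $D$. A tilde, as in $\tilde{O}(\cdot)$, hides polylogarithmic factors in $n$, and \emph{with high probability} means with probability at least $1-n^{-c}$ for any desired constant $c$.

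Throughout, $G$ is simple and undirected, and its edge weights $w(e)$ are integers between $1$ and $w_{\max}\in n^{O(1)}$. We assume that $G$ has a cycle, which can be checked in $O(D)$ rounds by counting edges. The smallest weight of a cycle is denoted by $\OPT$.

\begin{definition}[$\apxMWC$]
For $\alpha\geq1$, the $\alpha$-$\apxMWC$ problem asks for a simple cycle $C$ with $w(C)\leq\alpha\cdot\OPT$. Each node must learn $w(C)$ and which of its edges lie on $C$.
\end{definition}

\subsection{Prior Work}

\paragraph{Upper bounds.}
The exact problem can be solved in $\tilde{O}(n)$ rounds through all-pairs shortest paths~\cite{BN19,MR24}. Manoharan and Ramachandran~\cite{MR24} obtained ratio $2+\epsilon$ in $\tilde{O}(n^{2/3}+D)$ rounds, for constant $\epsilon>0$. Two independent works then traded accuracy for speed. Chechik, Lifshitz, and Mukhtar~\cite{CLM26} obtained ratio $2k-1+o(1)$ in $\tilde{O}(n^{\frac{k+1}{2k+1}}+D)$ rounds, for every constant integer $k\geq2$. Chang, Chen, Dey, Jiang, Mishra, Nguyen, and Yang~\cite{CCD26} reached ratio $k+1$. Their main theorem is the following.

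\begin{theorem}[Upper bound~{\cite[Theorem 1]{CCD26}}]\label{thm:main}
Let $k\geq1$ be a real number. In undirected weighted graphs, $(k+1)$-$\apxMWC$ can be solved with high probability in
\[
\tilde{O}\left(n^{\frac{k+1}{2k+1}}+n^{\frac1k}+D\right)
\]
rounds of the $\CONGEST$ model. For $k\geq\frac{1+\sqrt5}{2}$, this is $\tilde{O}(n^{\frac{k+1}{2k+1}}+D)$.
\end{theorem}

The only earlier proof that we know is the original one~\cite[Sections 4--7]{CCD26}. It repeats the low-diameter decomposition of Miller, Peng, and Xu~\cite{MPX13} many times, and shows that the relevant clusters survive the use of approximate distances. The implementation relies on the gradient-descent shortest-path algorithm of Becker et al.~\cite{BFKL21}, a transformation that makes distance estimates tree-like~\cite{RHM23}, and a scheduling theorem~\cite{Gha15}. A part of the cycle may still be missed, and it is recovered by a search in a random double cover of $G$.

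\paragraph{Lower bounds.}
Every constant ratio below $2$ requires $\tilde{\Omega}(n)$ rounds~\cite{MR24}. The bounds for larger ratios use the \emph{Erd\H{o}s girth conjecture}, which asserts for each integer $t\geq1$ that there are $n$-node graphs with $\Omega(n^{1+1/t})$ edges and no cycle of at most $2t$ edges. It is known for $t\in\{1,2,3,5\}$. If it holds for $t$, then every constant ratio below $t+1$ requires
\begin{equation}\label{eq:lower}
\tilde{\Omega}\left(n^{\frac{t+1}{2t+1}}+D\right)
\end{equation}
rounds in the worst case~\cite[Theorem 2]{CCD26}; see also~\cite{CLM26}. Theorem~\ref{thm:main} meets this bound just below each integer ratio, but leaves a polynomial gap between consecutive integers.

\subsection{Our Contributions}

\paragraph{Upper bound.}
We give a simple proof of Theorem~\ref{thm:main} for the whole range $k\geq1$. The same algorithm also yields a better approximation ratio.

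\begin{theorem}[Improved upper bound]\label{thm:improved}
Let $t\geq2$ be an integer, let $0<\epsilon\leq1$, and let $\alpha=\max\{t,2+\epsilon\}$. In undirected weighted graphs, $\alpha$-$\apxMWC$ can be solved with high probability in
\[
\tilde{O}\left(\epsilon^{-1}n^{\frac{t+1}{2t+1}}+D\right)
\]
rounds of the $\CONGEST$ model.
\end{theorem}

For example, ratio $2+\epsilon$ now takes $\tilde{O}(n^{3/5}+D)$ rounds for constant $\epsilon$, and ratio $3$ takes $\tilde{O}(n^{4/7}+D)$ rounds. The previous exponents were $2/3$ and $3/5$. For a constant $\alpha>2$, take $t=\lfloor\alpha\rfloor$ and $\epsilon=\min\{1,\alpha-2\}$. The resulting bound matches~\eqref{eq:lower}.

\begin{corollary}[Tight bounds]\label{cor:tight}
Let $\alpha>2$ be a constant and let $t=\lfloor\alpha\rfloor$. If the Erd\H{o}s girth conjecture holds for $t$, then the worst-case randomized round complexity of $\alpha$-$\apxMWC$ in undirected weighted graphs is $\tilde{\Theta}(n^{\frac{t+1}{2t+1}}+D)$.
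\end{corollary}

\paragraph{Technical contribution.}
The new step is Lemma~\ref{lem:capture}. We grow one shortest-path forest from a random set of nodes and add the cheapest edges outside it. A counting argument shows that this subgraph contains either a good cycle or all but one piece of an optimal cycle. The subgraph has a description short enough to send to every node, and the missing piece can be handled by bounded-depth search.

As a result, none of the tools listed after Theorem~\ref{thm:main} is needed. Besides Bellman--Ford, we import only two routines: pipelining on a tree and pipelined breadth-first search. Both are stated in Section~\ref{sec:prelim}. The lower bound~\eqref{eq:lower} is used only for Corollary~\ref{cor:tight}. We do not reprove it, nor the results of~\cite{CCD26} for other models.

\subsection{Additional Related Work}

Several of our ingredients come from earlier work. The split into cycles with few and with many edges, and the argument for the former (Lemma~\ref{lem:short}), are due to Manoharan and Ramachandran~\cite{MR24}. Like them, we use sampling in the style of Ullman and Yannakakis~\cite{UY91}, the weight rounding of Nanongkai~\cite{Nan14}, and the non-tree edge test of Itai and Rodeh~\cite{IR78}. The plan of cutting the cycle at sampled nodes and patching one exceptional segment is from Chang et al.~\cite{CCD26}. Chechik, Lifshitz, and Mukhtar~\cite{CLM26} broadcast a graph of about the same size as ours, namely a spanner on the sampled nodes, and we balance parameters as they do.

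The cost that we give to an edge outside the forest is the one in Mehlhorn's Steiner tree algorithm~\cite{Meh88}. Density bounds for graphs without short cycles have been used before in sequential algorithms for weighted girth, for instance by Ducoffe~\cite{Duc21}.

\section{Technical Overview}

\paragraph{A warm-up.}
Any $3n^{1+1/t}$ edges on $n$ nodes contain a cycle of at most $2t$ edges. Suppose we keep that many of the lightest edges of $G$. If some edge of weight at most $\OPT/2$ is left out, then all kept edges have weight at most $\OPT/2$, so they contain a cycle of weight at most $t\cdot\OPT$. Otherwise we have kept all but at most one edge of an optimal cycle, because two edges cannot both carry more than half of its weight.

\paragraph{From edges to segments.}
This is too many edges to broadcast. We therefore sample a set $S$ of about $n/h$ nodes and contract the trees of a shortest-path forest rooted at $S$. If an optimal cycle has more than $h$ edges, then $S$ cuts it into segments of at most $h$ edges. The warm-up carries over, with segments in the role of edges and $|S|$ in the role of $n$. Now only about $(n/h)^{1+1/t}$ edges are kept.

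\paragraph{Closing the cycle.}
What remains to be found has at most $h$ edges: it is either one segment or the whole cycle. After rounding the weights, breadth-first searches of depth $O(h/\epsilon)$ deal with both cases within a factor $2+\epsilon$. Balancing $h$ against $(n/h)^{1+1/t}$ gives the exponent $\frac{t+1}{2t+1}$.

\section{Preliminaries}\label{sec:prelim}

This section collects three standard facts. We identify an edge set with the spanning subgraph of $G$ that it forms.

\paragraph{Pipelining.}
Suppose the nodes hold $O(\log n)$-bit items from a totally ordered set. Pipelining on a BFS tree lets every node learn the $M$ smallest items, or all items if there are fewer, in $O(M+D)$ rounds~\cite{Pel00}. A sum or a maximum takes $O(D)$ rounds, so we treat $n$ and $w_{\max}$ as known.

\paragraph{Source detection.}
Given edge lengths, each node \emph{ranks} all nodes by increasing distance from itself, breaking ties by identifier.

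\begin{lemma}[Source detection~\cite{LP13}]\label{lem:detect}
Let the edge lengths be polynomially bounded positive integers, let $A\subseteq V$ be a set whose members know that they belong to it, and let $\sigma\leq|A|$ and $\Delta$ be positive integers. In $O(\sigma+\Delta)$ rounds, every node can learn those of its $\sigma$ first-ranked members of $A$ that are within distance $\Delta$, together with their distances.
\end{lemma}

Lenzen and Peleg state this for unit lengths. For integer lengths, subdivide each edge into unit edges and let one endpoint simulate the new nodes.

\paragraph{Dense graphs have short cycles.}
We need a weak form of the Moore bound; see~\cite{AHL02} for the sharp form. In a multigraph, a loop and a pair of parallel edges both count as cycles.

\begin{lemma}[Moore bound]\label{lem:moore}
For positive integers $N$ and $t$, a multigraph with $N$ nodes and at least $3N^{1+1/t}$ edges has a cycle of at most $2t$ edges.
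\end{lemma}

\begin{proof}
We may assume that the graph is simple. Repeatedly delete a node of degree at most $N^{1/t}+1$. At most $2N^{1+1/t}$ edges disappear, so a non-empty subgraph of minimum degree greater than $N^{1/t}+1$ remains. From any of its nodes there are more than $N$ non-backtracking walks of $t$ edges, and two of them end at the same node. In a forest such a walk is determined by its ends. Hence the union of these two walks contains a cycle.
\end{proof}

\section{Capturing Light Paths via a Shortest-Path Forest}\label{sec:capture}

In this section, we build a subgraph $H$, prove its key property, and show how to broadcast it. From now on, fix integers $t\geq2$ and $1\leq h\leq n$, a real number $0<\epsilon\leq1$, and a minimum weight cycle $C^\star$.

\subsection{Sampling Skeleton Nodes}\label{sec:sample}

A \emph{scale} is a number $\mu\in\{1,2,4,\ldots\}$ with $\mu\leq nw_{\max}$, so there are $O(\log n)$ scales. At scale $\mu$, edge $e$ has length
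\[
\ell_\mu(e)=\lceil w(e)/\mu\rceil,
\]
and $\dist_\mu$ denotes the resulting distance. Note that $\ell_1=w$. Let $B_\mu(v)$ be the set of the $h$ nodes that $v$ ranks first under $\ell_\mu$. It includes $v$.

Each node joins the set $S$ of \emph{skeleton nodes} independently with probability $\min\{1,(c\ln n)/h\}$, where $c$ is a large constant. With high probability:
\begin{description}
\item[(S1)] $|S|\in O((n/h)\log n)$.
\item[(S2)] $S$ meets $B_\mu(v)$ for every node $v$ and every scale $\mu$.
\item[(S3)] $S$ meets every set of $h$ consecutive nodes of $C^\star$.
\end{description}
Indeed, (S1) follows from a Chernoff bound. The other two properties concern $O(n\log n)$ fixed sets of size $h$, each of which is missed with probability at most $n^{-c}$. The algorithm makes no other random choice, and we assume (S1)--(S3) for the rest of the paper.

\paragraph{The forest.}
Let $d(v)$ be the distance from $v$ to $S$ under $w$. Every node $v\notin S$ chooses as its parent a neighbor $u$ with $d(u)+w(u,v)=d(v)$. The parent edges form a spanning forest $F$ with one tree for each skeleton node. The path from $v$ to its root has weight $d(v)$.

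This path has fewer than $h$ edges. To see this, note that its non-root nodes are strictly closer to $v$ than any skeleton node is, and by (S2) there are fewer than $h$ such nodes. Therefore $h$ rounds of Bellman--Ford, with initial label $0$ on $S$ and $\infty$ elsewhere, compute $d$ exactly. So $F$ can be built in $O(h)$ rounds.

\subsection{Adding the Cheapest Edges}

For an edge $e=\{u,v\}$ outside $F$, define
\[
\cost(e)=d(u)+w(e)+d(v).
\]
Let $X$ consist of the $M=\lceil3|S|^{1+1/t}\rceil$ cheapest edges outside $F$, or all of them if there are fewer. Ties are broken by identifiers. Set
\[
H=F\cup X.
\]

\begin{lemma}[A light cycle or all light paths]\label{lem:capture}
At least one of the following holds.
\begin{enumerate}
\item[(a)] $H$ contains a cycle of weight at most $t\cdot\OPT$.
\item[(b)] $H$ contains every path of $G$ that has both ends in $S$ and weight at most $\OPT/2$.
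\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that a path $P$ as in (b) has an edge $e=\{u,v\}$ outside $H$. The two parts of $P-e$ lead from $u$ and from $v$ to $S$, so
\[
\cost(e)\leq w(P)\leq\OPT/2.
\]
Since $e$ was not chosen, $X$ has $M$ edges, each of cost at most $\OPT/2$.

Contract every tree of $F$ to a single node. By Lemma~\ref{lem:moore}, some edges $e_1,\ldots,e_j\in X$ with $j\leq2t$ form a cycle in the contracted multigraph. This cycle enters each tree that it visits at a node $x$ and leaves it at a node $y$. Join $x$ to $y$ by their tree path, which has weight at most $d(x)+d(y)$. The trees are disjoint, so we obtain a simple cycle in $H$. Its weight is at most
\[
\sum_{i=1}^{j}\cost(e_i)\leq2t\cdot\frac{\OPT}{2}=t\cdot\OPT.\qedhere
\]
\end{proof}

\subsection{Broadcasting the Subgraph}

Although $H$ spans $G$, it becomes small once we remove dangling trees and shorten paths to single edges. We allow any set of added edges in the next lemma, since we use it again to produce the output.

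\begin{lemma}[A forest plus few edges]\label{lem:broadcast}
Let $Z\subseteq E\setminus F$, and suppose each node knows which of its edges are in $Z$. In $O(|S|+|Z|+h+D)$ rounds, all nodes can learn $S$ and the distances in $F\cup Z$ between skeleton nodes, and can output a minimum weight cycle of $F\cup Z$ if there is one.
\end{lemma}

\begin{proof}
Call the skeleton nodes and the endpoints of edges in $Z$ \emph{terminals}. Discard every node whose subtree in $F$ has no terminal. This changes neither the cycles of $F\cup Z$ nor the distances between terminals. Call a remaining node a \emph{key node} if it is a terminal or has at least two remaining children. All remaining leaves are terminals, so there are $O(|S|+|Z|)$ key nodes. The remaining edges of $F$ split into \emph{chains}. Each chain leads from a non-root key node $x$ up to the next key node $y$, and has weight $d(x)-d(y)$.

One sweep from the leaves to the roots finds the chains in $O(h)$ rounds. After hearing from all its children, a node tells its parent either that it is discarded, or the pair $(x,d(x))$ for the chain containing their common edge. The upper end of each chain then knows both of its ends and its weight. Broadcast this information, along with $S$ and the weighted edges of $Z$.

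All nodes now know a weighted multigraph of which the remaining part of $F\cup Z$ is a subdivision. They compute its distances locally and select the same minimum weight cycle by a fixed rule. Each node knows which chains its edges belong to, so it knows which of them lie on this cycle.
\end{proof}

\section{Cycle Detection via Bounded-Depth Search}\label{sec:detect}

In this section, we find a few more edges that complete a good cycle when $H$ does not already contain one. Section~\ref{sec:candidates} defines the candidates for these edges. Sections~\ref{sec:short} and~\ref{sec:long} treat the cases where $C^\star$ has at most $h$ edges and more than $h$ edges.

\subsection{Candidates}\label{sec:candidates}

Let $\Delta=\lceil5h/\epsilon\rceil$. At scale $\mu$, we say that $v$ \emph{sees} $a$ if
\[
a\in B_\mu(v)\cup S\qquad\text{and}\qquad\dist_\mu(a,v)\leq\Delta.
\]

\begin{lemma}[Search trees]\label{lem:trees}
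Fix a scale $\mu$. In $O(\Delta+|S|)$ rounds, we can build for every $a\in V$ a tree $T_a$, rooted at $a$, whose nodes are those that see $a$ and whose root paths are shortest paths in $G$ under $\ell_\mu$. For each $v\in T_a$, both $v$ and its neighbors in $G$ learn $a$, $\dist_\mu(a,v)$, and the parent of $v$ in $T_a$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:detect} with $(A,\sigma)=(V,h)$ and with $(A,\sigma)=(S,|S|)$. Every node learns the at most $h+|S|$ nodes that it sees, with their distances, and sends this list to its neighbors.

Suppose $v$ sees $a\neq v$, and let $u$ be the next node on a shortest path from $v$ to $a$. Then $u$ is closer to $a$ than $v$ is. Also, any node that $u$ ranks before $a$ is ranked before $a$ by $v$, by the triangle inequality. Hence $u$ sees $a$ as well. So $v$ can find such a neighbor from the lists and make it its parent in $T_a$. A second exchange of lists announces the parents.
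\end{proof}

\begin{definition}[Candidate]\label{def:candidate}
A \emph{candidate} at scale $\mu$ consists of an edge $e=\{u,v\}$ and nodes $a,b$ with $u\in T_a$ and $v\in T_b$, such that
\begin{enumerate}
\item[(i)] $v$ is not the parent of $u$ in $T_a$, and $u$ is not the parent of $v$ in $T_b$; and
\item[(ii)] either $a=b$, or $e\notin H$ and $a,b$ are skeleton nodes connected in $H$.
\end{enumerate}
Its \emph{value} is
\[
\mu\bigl(\dist_\mu(a,u)+\ell_\mu(e)+\dist_\mu(v,b)\bigr)+\dist_H(a,b),
\]
where $\dist_H$ is the distance in $H$ under $w$. Its \emph{patch} consists of $e$, the $a$-$u$ path in $T_a$, and the $v$-$b$ path in $T_b$.
\end{definition}

In particular, an edge that joins two nodes of $T_a$ but is not in $T_a$ gives a candidate with $b=a$. Since lengths are positive integers, a patch has at most $2\Delta+1$ edges.

\begin{lemma}[A candidate gives a cycle]\label{lem:sound}
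If $Y$ is the patch of a candidate, then $H\cup Y$ contains a simple cycle whose weight is at most the value of the candidate.
\end{lemma}

\begin{proof}
Walk from $u$ to $a$ in $T_a$, from $a$ to $b$ along a shortest path of $H$, and from $b$ to $v$ in $T_b$. The first and last parts avoid $e$ by (i), and the middle part avoids $e$ by (ii). Thus the walk contains a $u$-$v$ path that forms a simple cycle with $e$. The weight bound follows from $w\leq\mu\ell_\mu$.
\end{proof}

\paragraph{The right scale.}
The algorithm tries every scale. For the rest of this section, let $\mu$ be the largest power of two that is at most $\max\{1,\epsilon\,\OPT/(2h)\}$. This is one of the scales. Every subgraph $P$ of $C^\star$ with at most $h$ edges satisfies
\begin{equation}\label{eq:round}
\mu\ell_\mu(P)\leq w(P)+\frac{\epsilon}{2}\OPT
\qquad\text{and}\qquad
\ell_\mu(P)\leq\Delta.
\end{equation}
For the first bound, rounding adds nothing if $\mu=1$, and at most $h\mu\leq\epsilon\,\OPT/2$ otherwise. For the second, $\mu>\epsilon\,\OPT/(4h)$ gives $\ell_\mu(P)\leq\OPT/\mu+h\leq5h/\epsilon$.

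\subsection{Short-Hop Cycles}\label{sec:short}

The following argument is that of~\cite{MR24}, written in terms of candidates.

\begin{lemma}[Short-hop cycles]\label{lem:short}
If $C^\star$ has at most $h$ edges, then some candidate has value at most $(2+\epsilon)\OPT$. If $h=n$, then some candidate has value at most $(1+\epsilon/2)\OPT$.
\end{lemma}

\begin{proof}
Let $\lambda=\ell_\mu(C^\star)$. By~\eqref{eq:round}, we have $\lambda\leq\Delta$ and $\mu\lambda\leq(1+\epsilon/2)\OPT$. Any two nodes of $C^\star$ are within distance $\lambda/2$ under $\ell_\mu$.

Suppose that all nodes of $C^\star$ see a node $a$, and let $z\in C^\star$. Some edge $e$ of $C^\star$ is not in the tree $T_a$, and so gives a candidate with $b=a$. The path $C^\star-e$ passes through $z$, so this candidate has value at most
\begin{equation}\label{eq:short}
\mu\bigl(2\dist_\mu(a,z)+\lambda\bigr).
\end{equation}

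Now fix $x\in C^\star$. If $x\in B_\mu(z)$ for all $z\in C^\star$, as is always the case when $h=n$, then all nodes of $C^\star$ see $x$. Taking $a=z=x$ in~\eqref{eq:short} gives value at most $\mu\lambda$.

Otherwise $x\notin B_\mu(z)$ for some $z\in C^\star$. By (S2), there is a skeleton node $a\in B_\mu(z)$, and
\[
\dist_\mu(a,z)\leq\dist_\mu(x,z)\leq\lambda/2.
\]
Every node of $C^\star$ is then within distance $\lambda\leq\Delta$ of $a$, and hence sees $a$. Now~\eqref{eq:short} gives value at most $2\mu\lambda$.
\end{proof}

\subsection{Long-Hop Cycles}\label{sec:long}

\begin{lemma}[Long-hop cycles]\label{lem:long}
If $C^\star$ has more than $h$ edges, then $H$ contains a cycle of weight at most $t\cdot\OPT$, or some candidate has value at most $(2+\epsilon)\OPT$.
\end{lemma}

\begin{proof}
Assume that $H$ contains no such cycle. Then Lemma~\ref{lem:capture}(b) holds, and $C^\star$ has an edge $e$ outside $H$.

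By (S3), at least two skeleton nodes lie on $C^\star$. The skeleton nodes cut $C^\star$ into paths, called \emph{segments}, and by (S3) again each segment has at most $h$ edges. Let $P$ be a heaviest segment, with ends $a,b\in S$. Every other segment has weight at most $\OPT/2$, and therefore lies in $H$. It follows that
\[
e\in P\qquad\text{and}\qquad\dist_H(a,b)\leq\OPT-w(P).
\]
By~\eqref{eq:round}, every node of $P$ sees both $a$ and $b$.

Suppose some edge $\{x,y\}$ of $P$ is not in $T_a$, where $x$ comes before $y$ on the way from $a$. This edge gives a candidate with both roots equal to $a$. Each of $\dist_\mu(a,x)+\ell_\mu(x,y)$ and $\dist_\mu(y,a)$ is at most $\ell_\mu(P)$. So by~\eqref{eq:round} the value is at most $2\mu\ell_\mu(P)\leq(2+\epsilon)\OPT$. The same holds if some edge of $P$ is not in $T_b$.

Otherwise $P$ is a path in both $T_a$ and $T_b$. Write $e=\{u,v\}$, with $u$ on the side of $a$. The $a$-$u$ path in $T_a$ and the $v$-$b$ path in $T_b$ are the two parts of $P-e$. Hence $e$, $a$, and $b$ form a candidate, whose value is
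\[
\mu\ell_\mu(P)+\dist_H(a,b)\leq w(P)+\frac{\epsilon}{2}\OPT+\OPT-w(P)=\left(1+\frac{\epsilon}{2}\right)\OPT.\qedhere
\]
\end{proof}

\section{The Distributed Algorithm}

We now assemble the algorithm and choose its parameters.

\begin{enumerate}
\item Sample $S$, count its nodes, and build $F$.
\item Select the $M$ cheapest edges $X$ outside $F$. Apply Lemma~\ref{lem:broadcast} to $H=F\cup X$.
\item Build the search trees at every scale. Select a candidate of minimum value and mark its patch $Y$. If there is no candidate, let $Y=\emptyset$.
\item Apply Lemma~\ref{lem:broadcast} with $Z=(X\cup Y)\setminus F$ to output a minimum weight cycle of $H\cup Y$.
\end{enumerate}

\begin{proposition}[Approximation ratio and round complexity]\label{prop:algorithm}
With high probability, the algorithm outputs a cycle of weight at most $\max\{t,2+\epsilon\}\cdot\OPT$ in
\[
O\left(\left(\frac{h}{\epsilon}+\left(\frac nh\right)^{1+1/t}\right)\log^2n+D\right)
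\]
rounds, where the hidden constant does not depend on $t$, $h$, or $\epsilon$. If $h=n$, the weight is at most $(1+\epsilon/2)\OPT$.
\end{proposition}

\begin{proof}
The output weighs no more than any cycle of $H$. By Lemma~\ref{lem:sound} and the choice of $Y$, it also weighs no more than the value of any candidate. The weight bounds therefore follow from Lemmas~\ref{lem:short} and~\ref{lem:long}.

Step 1 takes $O(h+D)$ rounds. In Step 2, the endpoints of an edge know its cost, and the one with the smaller identifier reports it. By pipelining and Lemma~\ref{lem:broadcast}, this step takes $O(M+h+D)$ rounds.

In Step 3, the trees take $O((\Delta+|S|)\log n)$ rounds by Lemma~\ref{lem:trees}. The endpoints of an edge then have all the information in Definition~\ref{def:candidate}, so they evaluate its candidates locally. A candidate is described by $O(\log n)$ bits, so the best one is found and announced in $O(D)$ rounds. Its patch is marked in $O(\Delta)$ rounds by following parent pointers from $u$ and $v$.

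Step 4 takes $O(M+\Delta+D)$ rounds, since $|Z|\leq M+2\Delta+1$. Finally, $\Delta\in O(h/\epsilon)$, and by (S1) both $M$ and $|S|\log n$ are in $O((n/h)^{1+1/t}\log^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:improved}]
Apply Proposition~\ref{prop:algorithm} with $h=\lceil n^{\frac{t+1}{2t+1}}\rceil$. Then $n/h\leq n^{\frac{t}{2t+1}}$, so $(n/h)^{1+1/t}\leq n^{\frac{t+1}{2t+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose $k\geq1+1/\log_2n$. Apply Theorem~\ref{thm:improved} with $t=\lfloor k\rfloor+1$ and $\epsilon=1/\log_2n$. Both $t$ and $2+\epsilon$ are at most $k+1$. Since $t>k$ and the function $x\mapsto\frac{x+1}{2x+1}$ is decreasing, the algorithm takes $\tilde{O}(n^{\frac{k+1}{2k+1}}+D)$ rounds.

Now suppose $1\leq k<1+1/\log_2n$. Then $n^{1/k}\geq n^{1-1/\log_2n}=n/2$. Proposition~\ref{prop:algorithm} with $h=n$, $t=2$, and $\epsilon=1$ gives ratio $3/2\leq k+1$ in $\tilde{O}(n)\subseteq\tilde{O}(n^{1/k})$ rounds.

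The last sentence of the theorem holds because $\frac1k\leq\frac{k+1}{2k+1}$ whenever $k^2\geq k+1$.
\end{proof}

\section{Conclusions and Open Problems}

One shortest-path forest, its cheapest outside edges, and one patch suffice to approximate a minimum weight cycle in an undirected weighted graph. Under the Erd\H{o}s girth conjecture, the resulting algorithm is optimal up to polylogarithmic factors at every constant ratio $\alpha>2$, and the exponent depends only on $\lfloor\alpha\rfloor$. We end with two questions.

\paragraph{Ratio exactly two.}
At $\alpha=2$, the lower bound~\eqref{eq:lower} is $\tilde{\Omega}(n^{3/5}+D)$, while our upper bound is $\tilde{O}(n)$. Lemma~\ref{lem:capture} uses exact weights, so the extra $\epsilon$ comes only from the rounding in Section~\ref{sec:detect}. Can it be removed?

\paragraph{Directed graphs.}
The lower bound~\eqref{eq:lower} also holds for directed graphs~\cite{CCD26,CLM26}. Our counting argument does not apply there, since a dense directed graph can be acyclic. Is the same tradeoff achievable by other means?

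\end{document}
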